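# Exact $L_p$-Risks of Linear Density Estimators for Associated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider associated sequences with covariance tails $O(n^{-\alpha})$ whose common density is bounded, supported in $[0,1]$ and contained in a sufficiently large ball of $B^s_{p,q}$, $s\ge 1/p$. We find the minimax rate of linear estimators for the $m$-th moment of the $L_{p'}$-loss, where $2\le m\le p'<\infty$ and $p\le p'$. The wavelet linear estimator attains this rate up to constants, except at some boundary values of the parameters, where a factor $N^\varepsilon$ remains. For high moments a second rate appears. When it is the slower one, every linear estimator is suboptimal by a power of $N$, even if $p=p'$.

## 1 Introduction

Random variables $X_1,X_2,\ldots$ are called *associated* if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever this covariance exists (Esary, Proschan and Walkup (1967)). Their dependence is commonly measured by
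$$u(n)=\sup_{i\ge1}\sum_{|l-i|\ge n}Cov(X_i,X_l),\qquad n\ge1 .$$

Suppose that the $X_i$ have a common density $f$, to be estimated from $X_1,\ldots,X_N$. Kernel estimators were studied by Roussas (1991) and Bagai and Prakasa Rao (1995). Prakasa Rao (2003) bounded $E\|\hat f_N-f\|_{p'}^2$ for the wavelet linear estimator $\hat f_N$ of level $j_0$, when $u(n)=O(n^{-\alpha})$, $f\in B^s_{p,q}$ and $p'\ge\max(2,p)$. His proof passes through the $p'$-th moment of the loss and uses an inequality of Shao and Yu (1996). After a factor $N^{-p'}$ missing from his last displays is restored, the resulting bound for the stochastic term is of order at least $2^{4j_0}/N$. Related upper bounds are due to Chaubey, Doosti and Prakasa Rao (2006) and Chesneau, Dewan and Doosti (2012).

For independent observations, the linear minimax rate is $N^{-s'/(2s'+1)}$, where $s'=s+1/p'-1/p$, and no estimator does better if $p=p'$ (Kerkyacharian and Picard (1992), Donoho et al. (1996)). Upper bounds under other kinds of dependence are given by Leblanc (1996), Dedecker and Merlevède (2017) and Ragache and Wintenberger (2006). The last paper asks for minimax rates when the dependence decays polynomially. Birkel (1988) showed that moments of sums of associated variables are sensitive to the decay of $u(n)$, but we know of no published lower bound for the present problem that involves $\alpha$.

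We determine how far the bound of Prakasa Rao (2003) can be improved. Put
$$\gamma=\max\Big\{1,\frac3{1+\alpha}\Big\}+\Big(\frac1{1+\alpha}-\frac2{p'}\Big)_+,$$
$$\theta_1=\frac{s'}{2s'+\gamma},\qquad \theta_2=\frac{(1+\alpha)s'}{m(s-1/p)+\max(m,4)},\qquad\theta=\min(\theta_1,\theta_2).$$
Under the conditions of Section 2, and apart from the exceptional values listed there, the least maximal value of $E\|T_N-f\|_{p'}^m$ over linear estimators $T_N$ has order $N^{-m\theta}$. This order is attained by $\hat f_N$ (Theorem 3.8). If $\theta_2<\theta_1$, truncating the wavelet coefficients gives a better exponent than any linear estimator has (Proposition 4.1).

The main step is a bound for the expected number of empirical coefficients with a given error (Proposition 3.5). Its proof borrows three classical ideas: smoothing at an auxiliary scale in a covariance inequality (cf. Bagai and Prakasa Rao (1991)), controlling a sum by the smaller of two block sums (Billingsley (1968), Section 12), and squaring tail probabilities (Hoffmann-Jørgensen (1974)). The lower bound applies the bias–variance scheme of Donoho et al. (1996) to suitable associated sequences.

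## 2 Preliminaries

Let $\phi,\psi\in C^{r+1}$, $r\ge1$, be a compactly supported orthonormal scale function and wavelet, with $\int x^\ell\psi(x)dx=0$ for $0\le\ell\le r$. Write $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and similarly $\psi_{j,k}$. Let $P_jf=\sum_k\alpha_{j,k}\phi_{j,k}$ and $D_jf=\sum_k\beta_{j,k}\psi_{j,k}$ be the corresponding projections, and put
$$\|f\|_{B^s_{p,q}}=\|P_0f\|_p+\big\|(2^{js}\|D_jf\|_p)_{j\ge0}\big\|_{\ell_q}.$$
We work under the following conditions.

(A1) The sequence $\{X_n\}$ is associated and $u(n)\le C_0n^{-\alpha}$ for $n\ge1$, where $C_0,\alpha>0$.

(A2) The common density belongs to the class $F$ of densities supported in $[0,1]$ with $\|f\|_\infty\le M$ and $\|f\|_{B^s_{p,q}}\le M$, where $p,q\ge1$ and $1/p\le s<r+1$.

(A3) $p\le p'<\infty$ and $2\le m\le p'$.

Let $\mathcal P$ be the set of laws satisfying (A1) and (A2). Fix a $C^\infty$ density $f_0$ supported in $[0,1]$ with $f_0\ge1$ on $[1/4,3/4]$. For the lower bounds we assume that $M\ge2\max(\|f_0\|_\infty,\|f_0\|_{B^s_{p,q}})$. Positive constants $c,C$ depend only on the fixed parameters and functions, and may change from line to line. Put
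$$\mu=2+2\alpha,\qquad\nu=\max(4,2+\alpha).$$
The parameters are *exceptional* if $\alpha=2$, or $p'=\mu$, or $m\in\{\mu,\nu\}$.

An estimator is *linear* if it has the form $T_N=\sum_{i=1}^NT_{N,i}(X_i)$ with measurable maps $T_{N,i}:R\to L_{p'}(R)$. The wavelet linear estimator is
$$\hat f_N=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k},\qquad\hat\alpha_{j,k}=\frac1N\sum_{i=1}^N\phi_{j,k}(X_i).\tag{2.1}$$
We use the standard bounds (see Leblanc (1996))
$$\Big\|\sum_k\lambda_k\phi_{j,k}\Big\|_{p'}\le C2^{j(1/2-1/p')}\|\lambda\|_{\ell_{p'}},\qquad\sup_{f\in F}\|f-P_jf\|_{p'}\le C2^{-js'}.\tag{2.2}$$
The first also holds for $\psi$. For a compact interval $J$, let $X_i^J$ be the point of $J$ nearest to $X_i$.

**Lemma 2.1** Let $B,B'$ be sets of at most $L$ indices, at distance at least $L$. Let $J_k$ be compact intervals such that almost every point lies in at most five of them. Let $G_k$ and $G'_k$ be functions of $(X_i^{J_k})_{i\in B}$ and $(X_i^{J_k})_{i\in B'}$ respectively, $\ell$-Lipschitz in each variable. Then
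$$\sum_k|Cov(G_k,G_k')|\le5C_0\ell^2L^{1-\alpha}.$$

**Proof:** For each $k$ the variables $X_i^{J_k}$ are associated. Newman's (1984) inequality gives
$$|Cov(G_k,G_k')|\le\ell^2\sum_{i\in B,\,l\in B'}Cov(X_i^{J_k},X_l^{J_k}).$$
By Hoeffding's identity, the last covariance is the integral over $J_k\times J_k$ of the nonnegative function $Cov(1\{X_i>x\},1\{X_l>y\})$. Its sum over $k$ is therefore at most $5Cov(X_i,X_l)$. Now apply (A1). ∎

## 3 Main Result

We begin with the upper bound, and assume that $\alpha\ne2$ up to the end of Lemma 3.6. Put
$$\kappa=(2-\alpha)_+,\qquad\omega=(\alpha-2)_+/3,\qquad M_1=2M+1.$$
Then $\nu=2+\alpha+\kappa$, $2-\alpha=\kappa-3\omega$, and exactly one of $\kappa,\omega$ is positive.

In this part $h\in\{1,\frac12,\frac14,\ldots\}$ and $n,L\in\{1,2,4,\ldots\}$. Let $\mathcal D_h$ be the family of intervals $I_k=[kh,(k+1)h)$. An *$h$-system* is a family $(g_k)_{k\in Z}$ of $h^{-1}$-Lipschitz functions such that $|g_k|\le1$ and $g_k=0$ outside $I_{k-1}\cup I_k\cup I_{k+1}$. An *$n$-block* is a set $B$ of at most $n$ consecutive indices. Write
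$$S_{B,k}=\sum_{i\in B}(g_k(X_i)-Eg_k(X_i)),\qquad W_{B,k}=\sum_{i\in B}|g_k(X_i)|,\qquad\#_B(I)=\sum_{i\in B}1_I(X_i).$$
We have $W_{B,k}\le n$, $EW_{B,k}\le3Mnh$ and $|S_{B,k}|\le W_{B,k}+EW_{B,k}$. These sums vanish almost surely for all but at most $3/h$ values of $k$. Define
$$H(n,h,x)=h^{-1-\kappa}(nh/x^2)^{1+\alpha}=nh^{-\kappa}x^{-2-\alpha}(nh/x)^\alpha .$$

Fix $N$ and a law in $\mathcal P$, and consider only lengths $n,L\le2N$. Let $A$ be the least number $\ge1$ such that
$$\sum_kP(|S_{B,k}|>x)\le A\,H(n,h,x)\qquad\text{for }0<x\le nh,\tag{3.1}$$
for all $n$, $h$, $n$-blocks and $h$-systems. It is finite, since the left side is at most $3/h$ and $H\ge h^{-1}(2N)^{-1-\alpha}$. We shall show that $A\le CA^{1-\eta}$ for some $\eta>0$. None of the constants below depends on $A$.

**Lemma 3.1** If $B$ is an $n$-block and $y\ge M_1nh$, then
$$\sum_{I\in\mathcal D_h}E\big[\#_B(I)\,1\{\#_B(I)>y\}\big]\le CAn^{1+\kappa}y^{1-\nu}.$$

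**Proof:** Call a dyadic interval $J$ *heavy* if $\#_B(J)>M_1n|J|$. Heavy intervals have length less than one. For dyadic $\sigma\le1$, consider the trapezoids equal to one on an interval of $\mathcal D_\sigma$ and decreasing linearly to zero across its two neighbours. They form a $\sigma$-system, and each has expectation at most $2M\sigma$. By (3.1) with $x=n\sigma$, the expected number of heavy intervals of length $\sigma$ is at most $An^{-1-\alpha}\sigma^{-\nu}$.

Let $\sigma_0\ge h$ be the largest dyadic number with $M_1n\sigma_0\le y$. Every $I\in\mathcal D_h$ with $\#_B(I)>y$ lies in a maximal heavy interval $J$ of length at least $\sigma_0$. The parent of $J$ is not heavy, so $\#_B(J)\le2M_1n|J|$. The sum in the lemma is thus at most
$$\sum_{\sigma\ge\sigma_0}2M_1n\sigma\cdot An^{-1-\alpha}\sigma^{-\nu}\le CAn^{-\alpha}(y/n)^{1-\nu}.$$
This is the stated bound. ∎

**Lemma 3.2** Let $B,B'$ be $L$-blocks at distance at least $L$, and let $0<y\le L$. Put $\rho=Lh/y$, $\Delta=Ly^{-\alpha}(L/y)^\kappa$, $c_0=1/(15M_1)$ and $C_1=6M+9M^2$. If $\rho\le c_0$, then
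$$\sum_kE\big[(W_{B,k}-y)_+(W_{B',k}-y)_+\big]\le C\Delta\{A\rho+A^{2/3}(y/L)^\omega\}.\tag{3.2}$$
For every value of $\rho$,
$$\sum_k\big(|Cov(S_{B,k},S_{B',k})|-C_1Lhy\big)_+\le C\Delta A^{2/3}(y/L)^\omega.\tag{3.3}$$
The left side of (3.3) vanishes for $y\ge L$.

**Proof:** Put $\lambda_*=c_0A^{-1/3}(y/L)^\omega\le c_0$. Suppose that $\rho\le c_0$. Let $\lambda=\max(\rho,\lambda_*)$, and let $\tau$ be the largest dyadic number not exceeding $\lambda y/L$. Then $h\le\tau<1$ and $y/15\ge M_1L\tau$.

For $J\in\mathcal D_\tau$, choose a $\tau^{-1}$-Lipschitz function $G_J$ with $1_{3J}\le G_J\le1_{5J}$, where $3J$ and $5J$ are the concentric dilates of $J$. Set
$$Z_{B,J}=\Big(3\sum_{i\in B}G_J(X_i)-y\Big)_+.$$
Since $\sum_{k:I_k\subset J}|g_k|\le3G_J$, we have $\sum_{k:I_k\subset J}(W_{B,k}-y)_+\le Z_{B,J}$. So the left side of (3.2) is at most $\sum_JE[Z_{B,J}Z_{B',J}]$. Moreover,
$$EZ_{B',J}\le15ML\tau,\qquad Z_{B,J}\le3\sum_{I\in\mathcal D_\tau,\ I\subset5J}(\#_B(I)-y/15)_+ .$$
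We bound the products of expectations by Lemma 3.1 and the covariances by Lemma 2.1. This gives
$$\sum_JE[Z_{B,J}Z_{B',J}]\le C\{A\tau L^{2+\kappa}y^{1-\nu}+\tau^{-2}L^{1-\alpha}\}\le C\Delta\{A\lambda+\lambda^{-2}(y/L)^{3\omega}\},$$
and (3.2) follows.

For (3.3), write $W,W'$ for $W_{B,k},W_{B',k}$. The absolute covariance is at most $E[WW']+EW\,EW'\le6ML^2h$, which proves the last assertion of the lemma. If $\rho\le\lambda_*$, use
$$WW'\le(W-y)_+(W'-y)_++y(W+W'),\qquad EW\,EW'\le9M^2Lhy,$$
and apply (3.2), noting that $A\rho\le A^{2/3}(y/L)^\omega$. If $\rho>\lambda_*$, Lemma 2.1 bounds the sum of the absolute covariances by
$$Ch^{-2}L^{1-\alpha}=C\Delta\rho^{-2}(y/L)^{3\omega}\le C\Delta A^{2/3}(y/L)^\omega.$$
This proves (3.3) in both cases. ∎

Given an $n$-block $B$, embed it in an interval of exactly $n$ integers and bisect that interval repeatedly. Two of the resulting intervals of length $L$ form a *close pair* if they are not adjacent but their parents are. Their distance exceeds $L$, and there are at most $3n/L$ ordered close pairs of length $L$. Each $(i,l)$ with $|i-l|\ge2$ belongs to the product of exactly one close pair. Sums over these intervals are always restricted to indices in $B$.

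**Lemma 3.3** For every $n$-block $B$ and every $x>0$, the number of $k$ with $Var(S_{B,k})>x^2$ is at most $CA^{2/3}H(n,h,x)$.

**Proof:** The terms with $|i-l|\le1$ contribute at most $9Mnh$ to the variance. Hence
$$Var(S_{B,k})\le9Mnh+\sum_L\ \sum_{(B',B'')}|Cov(S_{B',k},S_{B'',k})|,$$
where the inner sum is over close pairs of length $L$. We claim that, for some constant $C_2$ and all $v\ge1$,
$$\sum_k\big(Var(S_{B,k})-C_2nhv\big)_+\le CA^{2/3}nh^{-\kappa}v^{-\alpha}.\tag{3.4}$$
We apply (3.3) with values $y=y_L$ whose sum is at most $Cv$. The subtracted terms then add up to at most $Cnhv$.

If $\alpha>2$, take $y_L=\min\{L,v(v/L)^\epsilon\}$ with $\epsilon=\omega/(2\alpha)$. Only lengths $L>v$ leave a remainder, and the total remainder is at most
$$CA^{2/3}nv^{-\alpha}\sum_{L>v}(v/L)^{\omega/2}\le CA^{2/3}nv^{-\alpha}.$$

If $\alpha<2$, take $y_L=v(Lh/v)^{\kappa/4}$ for $L\le v/h$, and use Lemma 2.1 directly for $L>v/h$. The total remainder is at most
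$$CA^{2/3}n\sum_{L\le v/h}y_L^{-2}L^\kappa+Cnh^{-2}\sum_{L>v/h}L^{-\alpha}\le CA^{2/3}nh^{-\kappa}v^{-\alpha}.$$

This proves (3.4). Now put $v=x^2/(2C_2nh)$. If $v\ge1$, the lemma follows from (3.4) by Markov's inequality. If $v<1$, the trivial bound $3/h$ suffices. ∎

**Lemma 3.4** There is $\eta\in(0,\min(\alpha,1/2)]$, depending only on $\alpha$, with the following property. If $B,B'$ are $L$-blocks at distance at least $L$, $y>0$ and $\rho=Lh/y$, then
$$Q:=\sum_kP(|S_{B,k}|>y,\ |S_{B',k}|>y)\le CA^{1-\eta}Lh^{-\kappa}y^{-2-\alpha}\{\rho^\alpha+\rho^\eta+(y/L)^\eta\}.$$

**Proof:** We may assume that $y\le2L$, since otherwise $Q=0$. Put $\epsilon=1/(6\mu^2)$.

Suppose first that $\rho\le\frac12c_0A^{-\epsilon}$. Then $|S_{B,k}|>y$ implies $W_{B,k}>3y/4$, and likewise for $B'$. Applying (3.2) with $y/2$ in place of $y$, we get
$$Q\le CLh^{-\kappa}y^{-2-\alpha}\rho^\kappa\{A\rho+A^{2/3}(y/L)^\omega\}.$$
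This suffices, because $A\rho\le A^{1-\epsilon/2}\rho^{1/2}$ and one of $\kappa,\omega$ is positive.

Suppose now that $\rho>\frac12c_0A^{-\epsilon}$, and write $H=H(L,h,y)$. Apply Lemma 2.1 to the function $\min\{1,(2|S|/y-1)_+\}$ of the two block sums. With $p_k=P(|S_{B,k}|>y/2)$ and $p_k'=P(|S_{B',k}|>y/2)$, we obtain
$$Q\le\sum_kp_kp_k'+Cy^{-2}h^{-2}L^{1-\alpha}.$$
The last term is at most $C\rho^{-2\alpha}H\le CA^{1/2}H$. By (3.1) with $x=y\min(1/2,\rho)$,
$$\sum_kp_k\le CA^{1+\epsilon\mu}H.$$
Let $\lambda=A^{-1/(3\mu)}$. By Lemma 3.3 and Chebyshev's inequality, $p_k'\le4\lambda$ for all but at most $CA^{2/3}\lambda^{-1-\alpha}H=CA^{5/6}H$ values of $k$. Therefore
$$\sum_kp_kp_k'\le C\big(A^{1-1/(6\mu)}+A^{5/6}\big)H.$$
Since $H=Lh^{-\kappa}y^{-2-\alpha}\rho^\alpha$, the lemma follows. ∎

**Proposition 3.5** Let $\alpha\ne2$, $B=\{1,\ldots,N\}$ and $z=N^{-1-\alpha}h^{-\nu}$. For every law in $\mathcal P$ and every $h$-system,
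$$\sum_kP(|S_{B,k}|>Nhy)\le\begin{cases}Czy^{-\mu},&0<y\le1,\\ Czy^{-\nu},&y\ge1.\end{cases}\tag{3.5}$$

**Proof:** We first bound $A$. Let $B$ be any $n$-block and let $x\le nh$. If $x<16$, then $H(n,h,x)\ge c/h$, so (3.1) holds with a constant in place of $A$.

Let $x\ge16$, and let $L_0$ be the power of two in $(x/16,x/8]$. For $L_0\le L\le n/4$ put
$$y_L=cx\max\{(x/L)^\epsilon,(L/n)^\epsilon\},\qquad\epsilon=\eta/(6+2\alpha),$$
with $c$ so small that $\sum_Ly_L\le x/4$.

Fix $k$, and suppose that for none of these $L$ is there a close pair of length $L$ both of whose sums exceed $y_L$ in absolute value. We claim that $|S_{B,k}|\le x$. Start from the two halves of the whole interval. Given two adjacent intervals of length $2L$, split them into four of length $L$. Any two nonadjacent ones form a close pair, so those with absolute sum above $y_L$ lie within two adjacent ones. Keep these two and discard the others, which changes the sum by at most $2y_L$. At the end, at most $2L_0$ summands remain, each bounded by 2. Thus $|S_{B,k}|\le2\sum_Ly_L+4L_0\le x$.

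A union bound and Lemma 3.4 now give
$$\sum_kP(|S_{B,k}|>x)\le CA^{1-\eta}nh^{-\kappa}\sum_Ly_L^{-2-\alpha}\{(Lh/y_L)^\alpha+(Lh/y_L)^\eta+(y_L/L)^\eta\}.$$
In the first two terms use $y_L\ge cx(L/n)^\epsilon$ and $nh/x\ge1$. In the third use $cx(x/L)^\epsilon\le y_L\le x$. The sum over $L$ is then at most
$$Cx^{-2-\alpha}\sum_L\{(nh/x)^\alpha(L/n)^{\eta/2}+(x/L)^{\eta/2}\}\le Cx^{-2-\alpha}(nh/x)^\alpha.$$
Hence (3.1) holds with $CA^{1-\eta}$ in place of $A$. By minimality $A\le CA^{1-\eta}$, and so $A\le C$.

Now take $B=\{1,\ldots,N\}$ and $n\in[N,2N)$. The first bound in (3.5) follows from (3.1). By monotonicity it also gives the second bound for $y$ below any fixed constant. For larger $y$, the event $|S_{B,k}|>Nhy$ forces one of $I_{k-1},I_k,I_{k+1}$ to contain more than $Nhy/4$ observations. Lemma 3.1 and Markov's inequality then give the bound $CN^{1+\kappa}(Nhy)^{-\nu}=Czy^{-\nu}$. ∎

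We turn to the risk. For $0<h\le1$ define
$$R_N(h)=(Nh^\gamma)^{-m/2}+N^{-1-\alpha}h^{m/p'-\max(m,4)}.$$

**Lemma 3.6** Let $\alpha\neq2$, $N\ge2$, $h=2^{-j_0}$ and $h^{-\nu}\le N^{1+\alpha}$. For nonexceptional parameters,
$$\sup_{\mathcal P}E\|\hat f_N-P_{j_0}f\|_{p'}^m\le CR_N(h).$$
If $p'=\mu$ or $m\in\{\mu,\nu\}$, this holds with an additional factor $\log N$.

**Proof:** Put $Y_k=h^{-1/2}|\hat\alpha_{j_0,k}-\alpha_{j_0,k}|$ and $G(y)=\sum_kP(Y_k>y)$. Multiplying $\phi$ by the integer translates of $(1-|x|)_+$ splits it into finitely many pieces. Up to a constant factor and a shift of the index, the dilated translates of each piece form an $h$-system. So $G$ obeys the bounds (3.5). Also $G\le C/h$, and $G(y)=0$ for $y>C/h$.

By hypothesis $z\le1$. Put $y_0=(hz)^{1/\mu}$ and $y_1=z^{1/\mu}$. From (2.2) and $m\le p'$,
$$\|\hat f_N-P_{j_0}f\|_{p'}\le Ch^{1/p'}\big(\|\min(Y,y_1)\|_{\ell_{p'}}+\|(Y-y_1)_+\|_{\ell_m}\big).$$
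By Jensen's inequality, the $m$-th moment is at most
$$Ch^{m/p'}\Big\{\Big(\int_0^{y_1}y^{p'-1}G(y)dy\Big)^{m/p'}+\int_{y_1}^\infty y^{m-1}G(y)dy\Big\}.\tag{3.6}$$
Splitting the first integral at $y_0$ bounds it by $C(h^{-1}y_0^{p'}+y_1^{p'})$. Splitting the second at 1 bounds it by $C(y_1^m+z+N^{-1-\alpha}h^{-m})$. In the exceptional cases an integral of $1/y$ occurs, which costs a factor of at most $C\log N$.

The definition of $\gamma$ gives
$$\max(y_0^2,\ h^{2/p'}y_1^2)=(Nh^\gamma)^{-1}.\tag{3.7}$$
It remains to absorb the term $z$. If $\nu\le\max(m,4)$, then $z\le N^{-1-\alpha}h^{-\max(m,4)}$. Otherwise $m<\nu=2+\alpha<\mu$, and $z\le y_1^m$. ∎

We next show that a linear estimator with small bias cannot have a smaller stochastic term. From now on $\alpha=2$ is allowed, and $h$ and $L$ need not be dyadic.

**Lemma 3.7** There is $c_*>0$ with the following property. Let $0<h\le1/8$ and $h^{-\nu}\le N^{1+\alpha}$. Let $T_N$ be a linear estimator such that, for every $f\in F$, the summands have finite $m$-th moments in $L_{p'}$ and $\|E_fT_N-f\|_{p'}\le c_*h^{s'}$. Then some strictly stationary law in $\mathcal P$ with marginal $f_0$ satisfies
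$$E\|T_N-ET_N\|_{p'}^m\ge cR_N(h).$$

**Proof:** *Perturbations.* Fix a $C^\infty$ density $\chi\le2$ supported in $[0,1]$, and fix $b\in(0,1/2]$ with $b^2\le2^{-4-\alpha}C_0$. Let $h\le\tau\le1/4$, and let $[x_k-\tau,x_k+h]$, $1\le k\le K$, be nonoverlapping subintervals of $[1/4,3/4]$. Put
$$w_k(x)=b\Big\{\frac\tau h\chi\Big(\frac{x-x_k}h\Big)-\chi\Big(\frac{x-x_k+\tau}\tau\Big)\Big\}.$$
Adding $w_k$ to a density moves mass $b\tau$ to the right, into $J_k=[x_k,x_k+h]$. More precisely,
$$\int w_k=0,\qquad\int_{-\infty}^xw_k\le0,\qquad-1\le w_k\le\tau/h,\qquad0\le\int xw_k(x)dx\le2b\tau^2.$$

The function $\chi((\cdot-x_k)/h)$ has $\|D_j\cdot\|_p\le Ch^{1/p}\min\{1,(2^jh)^{-r-1}\}$, and hence has Besov norm at most $Ch^{1/p-s}$. As $s\ge1/p$, it follows that
$$\|w_k\|_\infty+\|w_k\|_{B^s_{p,q}}\le C\tau h^{1/p-s-1}.$$
Thus $f_0+\lambda w_k\in F$ for $\lambda=c_1h^{s+1-1/p}/\tau$, where $c_1$ is a small constant.

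Write $V_k=\int_{J_k}T_N=\sum_it_{k,i}(X_i)$ and $t_k=\sum_it_{k,i}$. The hypothesis and Hölder's inequality give $|\int t_kf-\int_{J_k}f|\le c_*h^{s+1-1/p}$ for $f\in F$. Apply this to $f_0$ and $f_0+\lambda w_k$ and subtract. With $c_*=bc_1/4$, we get
$$\int t_kw_k\ge b\tau/2.\tag{3.8}$$
Hölder's inequality also gives
$$\|T_N-ET_N\|_{p'}\ge h^{1/p'-1}|V_1-EV_1|,\qquad\|T_N-ET_N\|_{p'}^2\ge h^{-1}\sum_k(V_k-EV_k)^2.\tag{3.9}$$

*The sequences.* Let $L\ge1$ be an integer and let $0<\pi\le h/(2\tau)$. Take independent Bernoulli variables $e_{k,l}$, $l\in Z$, whose mean $\pi_0$ satisfies $1-(1-\pi_0)^L=\pi$. Put $\xi_{k,i}=\max_{i-L<l\le i}e_{k,l}$, so that $E\xi_{k,i}=\pi$. Let $U_i$ be further independent uniform variables, and let $X_i$ be the $U_i$-quantile of the probability density
$$f_0+\sum_k(\xi_{k,i}-\pi)w_k .$$

The sequence is strictly stationary with marginal $f_0$. Each $X_i$ is a nondecreasing function of the independent variables $e_{k,l}$ and $U_i$, so the sequence is associated. By conditioning on the $e_{k,l}$, we see that $Cov(X_i,X_l)$ is at most $4b^2K\pi\tau^4$ for $0<|i-l|<L$, and is zero for $|i-l|\ge L$. Hence (A1) holds whenever
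$$K\pi\tau^4L^{1+\alpha}\le2^{1+\alpha}.\tag{3.10}$$

Suppose that $L\le N$, and let $\Sigma_k=\sum_{l=2-L}^Ne_{k,l}$. Then $Var(\Sigma_k)\le2N\pi_0$, and $Cov(\xi_{k,i},\Sigma_k)=L\pi_0(1-\pi)$ for $1\le i\le N$. Conditioning again,
$$Cov(V_k,\Sigma_k)=L\pi_0(1-\pi)\int t_kw_k.$$
The Cauchy–Schwarz inequality, (3.8) and $L\pi_0\ge\pi$ now yield
$$Var(V_k)\ge c\tau^2\pi L/N.\tag{3.11}$$

*Choice of parameters.* We use four cases. In (b)–(d), condition (3.10) holds. The assumption $h^{-\nu}\le N^{1+\alpha}$ ensures that $L\le N$ in (b) and (c), and that $\pi\le h/(2\tau)$ in (d).

(a) Take $\tau=h$, $K=\lfloor1/(4h)\rfloor$ and an independent sample from $f_0$. The sum $\sum_i(w_k/f_0)(X_i)$ has variance at most $2Nh$, and its covariance with $V_k$ is $\int t_kw_k$. So $Var(V_k)\ge ch/N$, and (3.9) gives
$$E\|T_N-ET_N\|_{p'}^2\ge c/(Nh).$$

(b) Take the same $\tau$ and $K$, with $\pi=1/2$ and $L=\lfloor h^{-3/(1+\alpha)}\rfloor$. By (3.9) and (3.11),
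$$E\|T_N-ET_N\|_{p'}^2\ge ch^{-3/(1+\alpha)}/N.$$

(c) Take $K=1$, $x_1=1/2$, $\tau\in\{h,1/4\}$, $\pi=h/(2\tau)$ and $L=\lfloor(h\tau^3)^{-1/(1+\alpha)}\rfloor$. Then (3.9) and (3.11) give the lower bound $ch^{2/p'-1}\tau L/N$. With the better of the two values of $\tau$,
$$E\|T_N-ET_N\|_{p'}^2\ge ch^{2/p'-\nu/(1+\alpha)}/N.$$

The largest of these three bounds is at least $c/(Nh^\gamma)$. Since $m\ge2$, this accounts for the first term of $R_N(h)$.

(d) Take $K=1$, $x_1=1/2$, $\tau\in\{h,1/4\}$, $L=2N$ and $\pi=\frac12N^{-1-\alpha}\tau^{-4}$. With probability at least $\pi/2$, we have $e_{1,l}=1$ for some $l\in(-N,0]$. On this event $\xi_{1,1}=\cdots=\xi_{1,N}=1$, so the conditional mean of $V_1-EV_1$ is $(1-\pi)\int t_1w_1\ge b\tau/4$. By Jensen's inequality and (3.9),
$$E\|T_N-ET_N\|_{p'}^m\ge cN^{-1-\alpha}\tau^{m-4}h^{m/p'-m}.$$
Taking $\tau=h$ if $m\le4$, and $\tau=1/4$ otherwise, gives the second term of $R_N(h)$. ∎

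The two bounds combine as follows.

**Theorem 3.8** Assume (A1)–(A3), with $M$ as in Section 2, and let $N$ be sufficiently large.

(i) Every linear estimator satisfies
$$\sup_{\mathcal P}E\|T_N-f\|_{p'}^m\ge cN^{-m\theta}.$$
This remains true if the supremum is restricted to strictly stationary sequences.

(ii) If the parameters are not exceptional and $2^{j_0}\le N^{\theta/s'}<2^{j_0+1}$, then
$$\sup_{\mathcal P}E\|\hat f_N-f\|_{p'}^m\le CN^{-m\theta}.$$

(iii) For exceptional parameters with $\alpha\ne2$, the bound in (ii) holds with an additional factor $\log N$. For $\alpha=2$ and any $\varepsilon>0$, it holds for a suitable $j_0$ with an additional factor $C_\varepsilon N^\varepsilon$.

**Proof:** Put $h=N^{-\theta/s'}$. Since $s'\ge1/p'$, we have $2s'+\gamma\ge\nu/(1+\alpha)$, and hence $h^{-\nu}\le N^{1+\alpha}$. By the definition of $\theta$, the larger of the two terms of $R_N(h)$ equals $h^{ms'}=N^{-m\theta}$.

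Parts (ii) and (iii) for $\alpha\ne2$ follow from (2.2) and Lemma 3.6. If $\alpha=2$, then (A1) holds with every smaller exponent, and $\theta$ is continuous in $\alpha$.

For (i), we may assume that the risk is finite for independent samples from every $f\in F$. By independence and Fubini's theorem, the summands of $T_N$ then have finite $m$-th moments. If the bias exceeds $c_*h^{s'}$ at some $f\in F$, Jensen's inequality gives the result. Otherwise apply Lemma 3.7 together with $E\|T_N-ET_N\|_{p'}^m\le2^mE\|T_N-f\|_{p'}^m$. ∎

## 4 Remarks

For the loss of Prakasa Rao (2003), that is $m=2$, we always have $\theta=\theta_1$. The exponent for independent observations is therefore retained if and only if $\alpha\ge\max(2,p'/2-1)$.

Lemma 3.7 also applies to $\hat f_N$ itself, with $h$ a large constant multiple of $2^{-j_0}$. For nonexceptional parameters, $R_N(2^{-j_0})$ is thus the exact worst-case order of the stochastic term at every sufficiently large level with $2^{\nu j_0}\le N^{1+\alpha}$. For $m=2$ this order is $2^{\gamma j_0}/N$. Here $\gamma<4$, and $\gamma\to4$ as $\alpha\to0$ and $p'\to\infty$.

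The rate $\theta_2$ is caused by the rare event in case (d), which moves the whole sample. We have $\theta_2<\theta_1$ whenever $m>2+2\alpha$ and $s>1/p$, and also in some cases with smaller $m$. The next result shows that this slower rate is due to linearity.

For $f\in F$, Hölder's inequality gives $|\beta_{j,k}|\le b_j:=C2^{-j(s+1/2-1/p)}$ and $|\alpha_{0,k}|\le b_0$. Let $\tilde\beta_{j,k}$ and $\tilde\alpha_{0,k}$ be the empirical coefficients truncated to $[-b_j,b_j]$ and $[-b_0,b_0]$ respectively. With $2^{j_1}\le N^{1/(2s'+\gamma)}<2^{j_1+1}$, put
$$\tilde f_N=\sum_k\tilde\alpha_{0,k}\phi_{0,k}+\sum_{0\le j<j_1}\sum_k\tilde\beta_{j,k}\psi_{j,k}.$$

**Proposition 4.1** Under (A1)–(A3), if $\alpha\ne2$ and $N\ge2$, then
$$\sup_{\mathcal P}\big(E\|\tilde f_N-f\|_{p'}^m\big)^{1/m}\le C(\log N)^2N^{-\min\{\theta_1,(1+\alpha)/m\}}.$$
The logarithmic factor can be dropped if $p'<2+2\alpha$.

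**Proof:** Consider a level $j<j_1$, and put $h=2^{-j}$ and $\sigma_j=(Nh^\gamma)^{-1/2}$. As in Theorem 3.8, $z\le1$. Truncation does not increase the error of a coefficient, and it makes the normalized error $Y_k$ at most $Ch^{s-1/p}\le C$. So (3.6) applies to the error at this level, with $G(y)=0$ for $y>Ch^{s-1/p}$. By (3.7), its $m$-th moment is at most
$$C\sigma_j^m\log N+C\,1\{m>\mu\}\,\sigma_j^\mu2^{-js'(m-\mu)}.$$
The scale coefficients are treated in the same way as level zero.

The last term is geometric in $j$. It is therefore bounded by the larger of its values at $j=0$ and $j=j_1$, which are $O(N^{-1-\alpha})$ and $O(N^{-m\theta_1})$. Also $\sigma_j\le N^{-\theta_1}$. Minkowski's inequality over the $O(\log N)$ levels and (2.2) give the result. If $p'<\mu$, the bound at level $j$ is just $C\sigma_j^m$, and $\sum_j\sigma_j\le CN^{-\theta_1}$. ∎

We always have $\theta_2<(1+\alpha)/m$. So whenever $\theta_2<\theta_1$, the estimator $\tilde f_N$ beats every linear estimator by a power of $N$. For $\alpha=2$ this follows on using a slightly smaller exponent in (A1).

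As an example, take $s=1$, $\alpha=3$ and $p=p'=m=7$. For $(E\|\cdot\|_7^7)^{1/7}$, the best linear rate is exactly $N^{-4/13}$, while $\tilde f_N$ attains $N^{-1/3}$, the optimal rate for independent observations.

We have not determined the exact order at exceptional parameter values, and we do not claim that $\tilde f_N$ is optimal among all estimators in general.
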